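\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\La}{\mathcal L}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Algebraic degree with small integer data]
{Algebraic Degree of Optimization with Small Integer Data, under GRH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algebraic degree $\delta$ of an optimization problem is defined for generic
data and is often exponential in the number of variables. Assuming the Riemann
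hypothesis for Dedekind zeta functions (GRH), we show that it is attained by
almost all instances with polynomially bounded integer data. Take any polynomial
optimization problem with $n\ge2$ variables, at most $n$ equality constraints,
degrees between $2$ and $d$, and $B$-bit integer coefficients. Perturb each
coefficient by a random integer in $[-H,H]$, where $H\ge(ndB)^C$. With probability
at least $1-H^{-cn}$ there are exactly $\delta$ critical points, and each of their
coordinates and critical values has degree $\delta$ over $\Q$. If $n\ge4$ and
$\delta>24$, the Galois group is moreover alternating or symmetric. We also treat
inequality constraints. For semidefinite programs of order $n$ with $\Omega(n^2)$
constraints we prove, again under GRH and with probability $1-H^{-c}$, that each
critical point generates a number field of the generic degree.
\end{abstract}

\keywords{algebraic degree, polynomial optimization, semidefinite programming,
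Hilbert irreducibility, Galois group, smoothed analysis}

\maketitle

\section{Introduction}

We study the problem
\begin{equation}\label{POP}
\min_{x\in\R^n}\ f_0(x)\quad\text{s.t.}\quad f_1(x)=\dots=f_m(x)=0,
\end{equation}
where $m\le n$ and $f_i$ is a polynomial of degree $d_i$. Inequality constraints
lead to the same form once the active set is known. Put
$\La=f_0+\sum_i\lambda_if_i$. The \emph{critical points} are the complex
solutions of
\begin{equation}\label{KKT}
\nabla_x\La(x,\lambda)=0,\qquad f_1(x)=\dots=f_m(x)=0 .
\end{equation}
Nie and Ranestad \cite{NR} proved that for generic coefficients their number is
\begin{equation}\label{delta}
\delta=d_1\cdots d_m\sum_{i_0+\dots+i_m=n-m}(d_0-1)^{i_0}\cdots(d_m-1)^{i_m}.
\end{equation}
This \emph{algebraic degree} is meant to measure the difficulty of solving
\eqref{POP} exactly, an idea that goes back to Bajaj \cite{Baj}. But an instance
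given to a computer has integer coefficients, usually short ones, and its solution
is a vector of algebraic numbers. Is $\delta$ the degree of these numbers? The
evidence in \cite{NR} consists of five computed examples. Two familiar classes
show why genericity does not settle the question.

In quadratically constrained quadratic programming (QCQP) we have
$\delta=2^m\binom nm$, which can be as large as $3^n/(n+1)$. The instances with
coefficients in $[-H,H]$ all lie on one hypersurface of degree $2H+1$. When $H$ is
polynomial in $n$, a theorem valid outside a hypersurface of exponential degree
may therefore miss all of them. Hilbert's irreducibility theorem has the same
limitation. Its quantitative forms \cite{Coh,CD,PS} answer the question when $n$
is fixed and $H\to\infty$. No bound in terms of degrees alone can apply when
$2H+1\le\delta$, since $y^\delta-\prod_{|j|\le H}(t-j)$ is irreducible but
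factors at every integer $t\in[-H,H]$.

The gap is wider for semidefinite programming (SDP),
\begin{equation}\label{SDP}
\min\ A_0\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (1\le i\le m),\quad X\succeq0,
\end{equation}
with symmetric $n\times n$ matrices. Its generic degree $\delta(m,n,r)$ was
determined in \cite{NRS,BR}. It can be $2^{\Omega(n^2)}$ when $m$ is proportional
to $n^2$ \cite{FS}.

We answer the question for polynomially bounded data, assuming the Riemann
hypothesis for Dedekind zeta functions (GRH). As in smoothed analysis \cite{ST},
we start from an arbitrary instance with $B$-bit integer coefficients, possibly
all zero, and add independent random integers from $[-H,H]$. Suppose $n\ge2$,
$2\le d_i\le d$ and $H\ge(ndB)^C$. Theorem~\ref{main} says that, with probability
$1-H^{-cn}$, every coordinate of every critical point, and every critical value,
has degree exactly $\delta$ over $\Q$. Here $C$ and $c$ are absolute constants.
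Thus $O(\log(ndB))$ random bits per coefficient suffice, and the failure
probability is optimal up to the value of $c$. Theorem~\ref{sdp} treats SDP under
GRH for $H\ge B^Cn^{Cn^2/m}$. It gives the degree of the field generated by a
solution, with probability $1-H^{-c}$.

The closest earlier work is that of Breuillard and Varj\'u \cite{BV}. Under GRH
they prove that a random univariate polynomial is irreducible, with large Galois
group, by counting its roots modulo primes. Eberhard \cite{Eb} and Ferber, Jain,
Sah and Sawhney \cite{FJSS} apply this strategy to characteristic polynomials. We
follow it too, together with Koiran's use of GRH to detect solvability modulo
primes \cite{Koi}. The papers \cite{BV,Eb,FJSS} allow bounded entries, which we do
not, but their degrees are at most comparable to the number of random entries.
Our degree can be exponential in that number. We must therefore count solutions
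of a coupled system in many variables modulo exponentially large primes. The main
new step sorts the candidate solutions by the corank $e$ of their short integer
relations. The coupling costs a factor $p^{O(e)}$, while a comparison of two
Gaussian scales gains $H^{-\Omega(en)}$. That comparison adapts the swapping
argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS}; see also \cite{TV,HKSS}.

Section~2 develops the counting tools. Section~3 proves the general theorem.
Section~4 turns to unconstrained optimization, QCQP and SDP.

\section{Counting solutions modulo primes}

Put $K=H^{1/100}$ and $\sigma=K^{50}$. In our applications $H$ exceeds a large
power of every dimension that occurs. So we assume throughout that $K$ is larger
than a suitable absolute constant and that all dimensions are at most $K^{1/10}$.
We write $|v|$ for the Euclidean norm and $\|v\|$ for the $\ell^1$ norm. An
integer vector is \emph{short} if $\|v\|\le K^4/3$. Implied constants are absolute.

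For a lattice $L\subset\R^N$ of rank $r$, let
$\theta_L(s)=\sum_{v\in L}\gamma_s(v)$, where $\gamma_s(v)=\exp(-\pi|v|^2/s^2)$.
Poisson summation gives three standard facts (cf.\ \cite{Ban}). The ratio
$\theta_L(s)/s^r$ is nonincreasing in $s$. A translate of $L$ has mass at most
$\theta_L(s)$. For $s\ge N$ we have $s^N\le\theta_{\Z^N}(s)\le2s^N$.
Differentiating in the first fact shows that the Gaussian mean of $|v|^2$ on $L$
is at most $rs^2/2\pi$. Hence
\begin{equation}\label{half}
\text{at least half of $\theta_L(s)$ comes from vectors with } |v|\le s\sqrt N .
\end{equation}
Since $\cosh\ge1$ and $2\exp(-\pi/9)>1$, we also have
\begin{equation}\label{shift}
\gamma_s(v+w)+\gamma_s(v-w)\ge\gamma_s(v)\qquad\text{if }|w|\le s/3 .
\end{equation}
Let $G_s$ be the probability law on $\Z^N$ proportional to $\gamma_s$. Its
coordinates are independent. A random vector is \emph{Gaussian} if it is an
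integer vector, its center, plus a sample of $G_\sigma$.

\begin{lemma}\label{gauss}
Let $a\in\Z^Q$ be Gaussian and let $E\subset\Z^Q$.
\begin{enumerate}
\item[(i)] Suppose $\Pr(a\in E)\le\epsilon$ for every center in
$\bar a+[-2H,2H]^Q$. Then a uniform integer point of $\bar a+[-H,H]^Q$ lies in $E$
with probability at most $6\epsilon$.
\item[(ii)] If $w$ is an independent symmetric random integer vector with
$|w|\le\sigma/3$, then $\Pr(a\in E)\le2\Pr(a+w\in E)$.
\item[(iii)] Let $\phi$ be a homomorphism from $\Z^Q$ onto a finite group
$\Gamma$. If each element has a preimage $v$ with $\|v\|\le K^{14}$, then
$\phi(a)$ is within $3|\Gamma|\exp(-K)$ of uniform in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose the center uniformly in the box of radius $H+\lfloor H/Q\rfloor$. This
box has at most $(1+1/Q)^Q<3$ times as many points as the box of radius $H$. Since
$\sigma\sqrt Q\le\lfloor H/Q\rfloor$, by \eqref{half} each point of the smaller box
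receives at least a sixth of its uniform probability.

(ii) Sum \eqref{shift} over $E$ and average over $w$.

(iii) Write a nontrivial character of $\Gamma$ as $v\mapsto\exp(2\pi i\,t\cdot v)$
with $|t_j|\le1/2$. It takes a value at which $t\cdot v$ has distance at least
$1/3$ from $\Z$. So some $|t_j|\ge1/(3K^{14})$. By Poisson summation in this
coordinate, the mean of the character has modulus at most
$3\exp(-\pi\sigma^2t_j^2)\le3\exp(-K)$. Now apply Fourier inversion.
\end{proof}

Let $p$ be a prime and $U:\Z^N\to\F_p^k$ a surjective homomorphism with kernel
$L_U$. Define its \emph{defect} and its \emph{concentration} by
\[
e(U)=N-\dim\operatorname{span}_\R\{v\in L_U:|v|\le K^3\},\qquad
\rho(U)=G_{K^4}(L_U).
\]
We call $U$ \emph{spread} if every element of $\F_p^k$ has a short preimage. Let
$G^*$ be $G_{K^4}$ conditioned on $|v|\le K^4\sqrt N$.

\begin{prop}\label{count}
Let $N\ge2$, $1\le k\le4$ and $100\le p\le K^{N/1000}$.
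\begin{enumerate}
\item[(i)] We have $\rho(U)\ge p^{-k}$. Each fiber of $U$ has probability at most
$\rho(U)$ under $G_{K^4}$, and at most $2\rho(U)$ under $G_\sigma$ and under $G^*$.
\item[(ii)] The short vectors of $L_U$ span a subspace of $\F_p^N$ of dimension at
least $N-e(U)-k$. If $e(U)=0$, then $U$ is spread.
\item[(iii)] For every $e\ge0$,
\[
\sum_{U:\ e(U)=e}\rho(U)^N\le4^Np^{k(e+k)}K^{-eN/3}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $L=L_U$, $e=e(U)$ and $\rho=\rho(U)$. Part (i) follows from the three facts
above and \eqref{half}.

(ii) Choose $N-e$ independent vectors of $L$ of length at most $K^3$, and let $L'$
be the intersection of $L$ with their real span. Modulo these vectors, any integer
point of the span reduces to one of length at most $NK^3$, which is short. So short
vectors generate $L'$, and $U$ is spread if $e=0$. Since $L/L'$ is torsion free,
$L'/pL'$ embeds in $L/pL$. The kernel of $L/pL\to\F_p^N$ has dimension $k$, which
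gives the bound.

(iii) Let $\rho'=G_K(L)\ge p^{-k}$ and $s=K^3/\sqrt N$. By \eqref{half},
$\theta_L(s)\le2\theta_{L'}(s)$. Monotonicity for $L$, and then for $L'$, gives
\[
\rho\le\frac{\theta_L(s)}{s^N}\le\frac{2\theta_{L'}(s)}{s^N}
\le2\Big(\frac Ks\Big)^e\frac{\theta_{L'}(K)}{K^N}\le4\Big(\frac Ks\Big)^e\rho' .
\]
Monotonicity alone gives $\rho\le2\rho'$. So $\rho\le2K^{-e}\rho'$ for all $e\ge0$.

Put $h=\lfloor N/2\rfloor\ge N/3$. Draw independent vectors $v_1,\dots,v_h$ from
$G_K$ and $v_{h+1},\dots,v_N$ from $G_{K^4}$. They all lie in $L$ with probability
$(\rho')^h\rho^{N-h}$. Condition on this event. Let $W$ be the span of
$v_1,\dots,v_{i-1}$ modulo $p$, and suppose $\dim W<N-e-k$. We claim that
$v_i\notin W$ with probability at least $1/2$.

Suppose $i\le h$. Then $W$ has codimension at least $\max(k+1,N/2)$. Under $G_K$, a
coordinate takes each residue with probability at most $1/p+1/K$. Fixing $\dim W$
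suitable coordinates of a vector of $W$ determines the others. So $G_K(W)$ is at
most $(2/p)^{k+1}$ if $p\le K$, and at most $(2/K)^{N/2}$ otherwise. Both bounds
are at most $p^{-k}/2\le\rho'/2$.

Suppose $i>h$. By (ii) there is a short $w\in L$ outside $W$. The sets $W$, $W+w$
and $W-w$ are disjoint. By \eqref{shift}, the last two together carry at least as
much of the mass of $L$ as the first. This proves the claim.

Hence, with conditional probability at least $2^{-N}$, the $v_i$ have rank at least
$N-e-k$ modulo $p$. At most $p^{k(e+k)}$ maps $U$ annihilate a given tuple of such
rank. Therefore
\[
\sum_{U:\ e(U)=e}(\rho')^h\rho^{N-h}\le2^Np^{k(e+k)} .
\]
Combining this with $\rho^h\le2^hK^{-eh}(\rho')^h$ proves (iii).
\end{proof}

We now pass from finite fields to algebraic numbers. This is the only place where
GRH is used. A \emph{system} $S$ is a finite disjunction of conditions
$g_1=\dots=g_s=0,\ g_0\ne0$, where $g_i\in\Z[u,w]$ and $u,w$ are tuples of
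variables. For a field $F$, let $S(F)$ be the set of tuples $u$ over $F$ that extend
to a solution $(u,w)$ over $\overline F$. Put $\omega(S)=0$ if $S$ has no complex
solution. Put $\omega(S)=2$ if it has finitely many and $S(\overline\Q)$ contains
at least two Galois orbits. Otherwise put $\omega(S)=1$.

\begin{lemma}\label{grh}
Assume GRH. There is an absolute constant $C_1$ with the following property. Let
$S$ be a random system in at most $\nu$ variables, with degrees at most $D$. Suppose
that, with probability at least $1-1/P$, its coefficients have absolute value at most
$\exp(\tau)$, where $\nu,D,\tau,P\ge2$ and
\begin{equation}\label{size}
(\nu D)^{C_1\nu}\,\tau\log^2P\le P^{1/4}.
\end{equation}
If $\E|S(\F_p)|\le\mu\le2$ for all primes $p\in(P,2P]$, then
$\E\,\omega(S)\le\mu+O(P^{-1/4})$.
\end{lemma}

\begin{proof}
Write $\Delta$ for any quantity $(\nu D)^{O(\nu)}$. Fix a system with coefficients
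bounded as stated, and replace $g_0\ne0$ by $zg_0=1$. By the B\'ezout inequality and
its arithmetic version \cite[Cor.~2.11]{KPS}, a finite variety defined by such
equations has at most $\Delta$ points, each of logarithmic Weil height at most
$\Delta\tau$.

An infinite variety also contains a point of degree at most $\Delta$ and height at
most $\Delta\tau$. Indeed, a coordinate that is nonconstant on a component omits at
most $\Delta$ values, because a general curve section has at most $\Delta$ places at
infinity. Set this coordinate equal to an attained integer in $[0,\Delta]$, and
repeat until the variety is finite.

So we can choose $\omega(S)$ solutions obeying these bounds whose $u$-parts are not
conjugate. For each of them, $F=\Q(u)$ has a primitive element $\sum t_ju_j$ with
integers $|t_j|\le\Delta$. Hence $\log|\operatorname{disc}F|\le\Delta\tau$. Let
$A_F(p)$ be the number of prime ideals of norm $p$. Under GRH
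\cite[Prop.~9]{BV},
\begin{equation}\label{pit}
\sum_{P<p\le2P}A_F(p)\log p=P+O\big(\sqrt P\,\log^2P\,(1+\log|\operatorname{disc}F|)\big).
\end{equation}
For unramified $p$, the number $A_F(p)$ counts the conjugates of $u$ defined over
$\Q_p$. Discard the ramified primes, the primes at which a conjugate of a chosen
solution is not integral, and those at which two distinct conjugates of the chosen
$u$-parts become congruent. By the height bounds, the discarded primes satisfy
$\sum\log p\le\Delta\tau$. For the other primes, the conjugates over $\Q_p$ reduce to
distinct elements of $S(\F_p)$. Thus
\[
\frac1P\sum_{P<p\le2P}|S(\F_p)|\log p\ge\omega(S)-O(P^{-1/4}).
\]
Take expectations and use \eqref{pit} for $F=\Q$.
\end{proof}

\section{The degree of an integer instance}

In this section $n\ge2$, $0\le m\le n$ and $2\le d_i\le d$. Let $F_i$ be the
homogeneous part of $f_i$ of degree $d_i$. We call an instance \emph{regular} if the
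following hold over $\C$.
\begin{enumerate}
\item[(R1)] At each common zero of $f_1,\dots,f_m$, any $m$ of the vectors
$\nabla f_0,\dots,\nabla f_m$ are linearly independent.
\item[(R2)] At each nonzero common zero of $F_1,\dots,F_m$, the vectors
$\nabla F_0,\dots,\nabla F_m$ are linearly independent.
\item[(R3)] The Jacobian matrix of \eqref{KKT} is nonsingular at each critical point.
\end{enumerate}
Under (R1) the multipliers are nonzero and are determined by $x$, so we may identify
a critical point with its $x$-part.

\begin{prop}\label{regular}
A regular instance has exactly $\delta$ critical points. If $\delta>1$, they do not
lie in an affine hyperplane of $\C^n$.
\end{prop}

\begin{proof}
Homogenize $f_i$ to a form $\tilde f_i$ of degree $d_i$. Let $I$ be generated by
$\tilde f_1,\dots,\tilde f_m$ and the minors of order $m+1$ of
$(\partial\tilde f_i/\partial x_j)_{0\le i\le m,\,1\le j\le n}$. By (R2), $I$ has no
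zeros at infinity. By (R1), its affine scheme is isomorphic to the scheme
\eqref{KKT}, which is finite and reduced by (R3).

So $I$ has the largest possible codimension $m+(n-m)$. Its quotient ring is then
Cohen--Macaulay, and is resolved by the tensor product of the Koszul and
Eagon--Northcott complexes \cite{EN}. The degree of $I$ therefore depends only on $n$
and the $d_i$, and equals the generic value \eqref{delta}. Being Cohen--Macaulay, $I$
is the full ideal of the critical points. Its generators have degree at least two
unless $m=0$ and $d_0=2$, in which case $\delta=1$.
\end{proof}

To count modulo $p$, consider polynomials in $N-1$ variables, and identify integer
affine forms with $\Z^N$. A \emph{frame} over $\F_p$ is of one of two kinds. The
first is a tuple of $k\le4$ affinely independent points $x^1,\dots,x^k$, for which
we put $U(g)=(g(x^1),\dots,g(x^k))$. The second is a point $x$ with a vector $v\ne0$,
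for which $k=2$ and $U(g)=(g(x),\partial_vg(x))$. In both cases $U$ is a ring
homomorphism, to $\F_p^k$ or to $\F_p[t]/(t^2)$. Its restriction to affine forms is
surjective and determines the frame. This defines $L_U$, $e(U)$ and $\rho(U)$.

The \emph{jet} of $g$ is the pair $(U(g),U(\nabla g))$, where $U(\nabla g)$ is a
matrix with $k$ columns. For $\ell\in L_U$ and any polynomial $q$,
\begin{equation}\label{leibniz}
U(\ell q)=0,\qquad U(\nabla(\ell q))=\nabla\ell\otimes U(q).
\end{equation}
An event concerning polynomials $g_0,\dots,g_m$ is \emph{pivoted} if there are an
index $\iota$, the pivot, and a set $T$ of other indices with these properties.
\begin{enumerate}
\item[(P1)] The event implies $U(g_i)=0$ for $i\in T$.
\item[(P2)] Once the $g_i$ with $i\ne\iota$ are fixed, there are subspaces
$W_1,\dots,W_k$ of dimension at most $|T|+1$ such that the following holds. If the
event occurs for both $g_\iota$ and $g_\iota+h$, and column $c$ is the first nonzero
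column of $U(\nabla h)$, then this column lies in $W_c$.
\end{enumerate}

\begin{prop}\label{transfer}
Let $N\ge2$, $m\le N$, $100\le p\le K^{N/1000}$ and $r\in\{2,3\}$. Let the
coefficients of $g_0,\dots,g_m$ in degrees at most $r$ form a Gaussian vector, the
others being fixed. For each frame $U$ of a given kind and size, let $E_U$ be an event
that depends only on the jets of the $g_i$ and lies in a union of $m+1$ pivoted events.
Then
\[
\sum_U\Pr(E_U)\le\sum_U\Pr\nolimits_{\rm unif}(E_U)+\frac1p ,
\]
where under $\Pr_{\rm unif}$ the random coefficients are uniform in $\F_p$.
\end{prop}

\begin{proof}
First let $e(U)=0$. By Proposition~\ref{count}(ii), the affine forms over $\F_p$ have
a basis $\ell_1,\dots,\ell_{N-k},u_1,\dots,u_k$ with short $\ell_j\in L_U$. Write a
polynomial of degree at most $r$ as a form of degree $r$ in this basis. In each term
with no factor $\ell_j$, absorb the coefficient into a factor, and replace every factor
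by a short form with the same image under $U$. The error consists of terms containing
some $\ell_j$. Collect the terms with exactly one factor $\ell_j$, and treat their other
factors in the same way. What remains has at least two factors $\ell_j$ in each term,
so its jet is zero.

Thus every jet of a polynomial of degree at most $r$ is the jet of a sum of at most
$30N$ products of $r$ short forms. Lemma~\ref{gauss}(iii) applies to the joint jet of the
$g_i$. Summed over all frames, its error is at most
$p^{O(N^2)}\exp(-K)\le1/(2p)$.

Now let $e=e(U)\ge1$ and $\rho=\rho(U)$, and consider one pivoted event. Using only the
affine coefficients, we see that (P1) has probability at most $(2\rho)^{|T|}$. Fix the
$g_i$ with $i\ne\iota$, and put $s=\max(0,N-e-k-|T|-1)$.

There are $\ell_1,\dots,\ell_s\in L_U$ with $\|\ell_j\|\le K^5$ whose gradients are
independent modulo each $W_c$. To see this, note that the gradient is injective on $L_U$
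modulo $p$. Suppose $j<s$ forms have been chosen. By Proposition~\ref{count}(ii), for
each $c$ there is a short $w_c\in L_U$ with gradient outside
$W_c+\langle\nabla\ell_1,\dots,\nabla\ell_j\rangle$. Some combination $\sum z_cw_c$ with
$0\le z_c\le k$ avoids all $k$ subspaces, since $k$ hyperplanes cannot cover a grid of
side $k+1$.

Let $h=\sum_j\ell_jq_j$, with independent affine forms $q_j$ of law $G^*$. Then $h$ is
symmetric and $|h|\le\sigma/3$. By \eqref{leibniz} and (P2), for fixed $g_\iota$ the
event can occur for $g_\iota+h$ for at most one value of $(U(q_1),\dots,U(q_s))$.
Lemma~\ref{gauss}(ii) bounds the probability of the pivoted event by
\[
2(2\rho)^{|T|+s}\le2^{N+1}\rho^{N-e-k-1}\le2^{N+1}p^{k(e+k+1)}\rho^N .
\]
Since $k(2e+2k+1)\le44e$, Proposition~\ref{count}(iii) shows that the frames of positive
defect contribute at most
\[
2(N+1)8^N\sum_{e\ge1}p^{44e}K^{-eN/3}\le K^{-N/4}\le\frac1{2p}. \qedhere
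\]
\end{proof}

The uniform probabilities are computed by linear algebra.

\begin{lemma}\label{indep}
Let $p$ be odd, let $x^1,\dots,x^k\in\F_p^n$ be affinely independent, and let
$\lambda^1,\dots,\lambda^k\in\F_p^m$. Consider the $k(n+m)$ left-hand sides of
\eqref{KKT} at the points $(x^c,\lambda^c)$, as linear forms on tuples
$(f_0,\dots,f_m)$ of degree at most $r\in\{2,3\}$.
\begin{enumerate}
\item[(i)] They are independent if $k\le2$.
\item[(ii)] Together with the $k$ values $f_0(x^c)$, they are independent if $r=3$, or
if $m\ge1$ and the numbers $\lambda_1^c$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_0^c=1$. A relation consists of vectors $\xi_c$ and scalars $\eta_{ic}$ with
\[
\sum_c\big(\lambda_i^c\,\partial_{\xi_c}q(x^c)+\eta_{ic}\,q(x^c)\big)=0
\qquad(0\le i\le m,\ \deg q\le r).
\]
In (i) we have $\eta_{0c}=0$. Choose affine forms $u_a$ with $u_a(x^a)=1$ and
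$u_a(x^c)=0$ for $c\ne a$. Taking $i=0$ and $q=\ell u_a$, with $\ell$ vanishing at all
the points, shows that $\xi_a$ is parallel to their affine span.

In (i) this gives $\xi_a=0$ for $k=1$, and the further choice $q=u_a^2$ gives it for
$k=2$. In (ii) it suffices to show $\partial_{\xi_a}u_b=0$ for $b\ne a$. If $r=3$, take
$q=u_a^2u_b$. Otherwise $q=u_au_b$ gives
$\lambda_i^a\partial_{\xi_a}u_b+\lambda_i^b\partial_{\xi_b}u_a=0$ for $i=0,1$, which is a
nonsingular system. So all $\xi_a$ vanish, and then $q=u_a$ gives $\eta_{ia}=0$.
\end{proof}

\begin{theorem}\label{main}
Assume GRH. There are absolute constants $C,c>0$ with the following property. Let
$n\ge2$, $0\le m\le n$, $2\le d_i\le d$ and $B\ge1$. Let $\bar f_0,\dots,\bar f_m$ have
degrees at most $d_0,\dots,d_m$ and integer coefficients of absolute value at most $2^B$.
Let $H\ge(ndB)^C$ be an integer. Form $f_i$ by adding an independent uniform element of
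$\{-H,\dots,H\}$ to each coefficient of $\bar f_i$ in degree at most $d_i$. With
probability at least $1-H^{-cn}$ the following hold.
\begin{enumerate}
\item[(i)] The instance is regular and has exactly $\delta$ critical points.
\item[(ii)] At every critical point, each $x_j$, each $\lambda_i$ and the value $f_0(x)$
have degree $\delta$ over $\Q$.
\item[(iii)] If $n\ge4$ and $\delta>24$, the Galois group of the critical points is the
alternating or the symmetric group.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on all coefficients of each $f_i$ except those of degree at most three and
those of the monomials $x_j^{d_i-2}x_ax_b$. There remain $O(n^4)$ coefficients. By
Lemma~\ref{gauss}(i) we may take them to be Gaussian, with center bounded by $2^B+2H$.
Put $2P=K^{n/1000}$. For large $C$, every prime $p\in(P,2P]$ exceeds $d$ and $100$.

The systems below have $O(n)$ variables and degree $O(nd)$; linear independence is
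expressed as a disjunction over minors. By Markov's inequality the Gaussian noise has
length at most $PH$ with probability at least $1-1/P$. So we may take
$\tau=(nd)^{O(1)}(B+\log PH)$, and \eqref{size} holds for large $C$.

We apply Proposition~\ref{transfer} with $r=3$ if $m=0$ and $d_0\ge3$, and with $r=2$
otherwise, conditioning on the unused coefficients. In each system $u$ is a frame. The
auxiliary variables $w$ are found by solving linear equations, so they can be taken in
$\F_p$.

\smallskip\noindent\emph{Failure of} (R1). The frame is a common zero $x$ of
$f_1,\dots,f_m$. We require $\sum_{i=0}^m\lambda_i\nabla f_i(x)=0$ for some
$\lambda\in\mathbb P^m$ with a zero coordinate. Any index $\iota$ with
$\lambda_\iota\ne0$ is a pivot, with $T=\{1,\dots,m\}\setminus\{\iota\}$ and $W_1$ spanned
by the other $m$ gradients. There are $O(np^{n+m-1})$ pairs $(x,\lambda)$, each of uniform
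probability $p^{-n-m}$. So the expected number of frames is $O(n/p)$.

\smallskip\noindent\emph{Failure of} (R2). In each of the $n$ charts $x_j=1$, the forms
$F_i$ become polynomials $g_i$ in $n-1$ variables, and here we use $r=2$. By Euler's
identity, failure gives a point $z$ and $\lambda\in\mathbb P^m$ with
\[
g_1(z)=\dots=g_m(z)=0,\qquad\sum_i\lambda_i\nabla g_i(z)=0,\qquad\lambda_0g_0(z)=0 .
\]
The pivots are as before. For $\lambda_0=0$ there are $O(p^{n+m-2})$ pairs and $n+m-1$
independent conditions. For $\lambda_0=1$ there are $p^{n+m-1}$ pairs and $n+m$
independent conditions. The expected number of frames is $O(1/p)$ in each chart.

\smallskip
In the remaining systems we require $\nabla f_1,\dots,\nabla f_m$ to be independent at
each point of the frame. The pivot is $0$, the set $T$ is $\{1,\dots,m\}$, and $W_c$ is
the span of these gradients at the corresponding point.

\smallskip\noindent\emph{Failure of} (R3). The frame is $(x,v)$, where the first nonzero
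coordinate of $v$ is $1$. We require \eqref{KKT} and, for some $\eta\in\F_p^m$,
\[
\partial_vf_i(x)=0\quad(1\le i\le m),\qquad
\nabla_x^2\La\cdot v+\sum_i\eta_i\nabla f_i(x)=0 .
\]
Property (P2) holds because $\lambda$ is unchanged when $\nabla f_0(x)$ is unchanged.
Under $\Pr_{\rm unif}$, the values $f_i(x),\partial_vf_i(x)$ for $i\ge1$ and the vectors
$\nabla f_0(x),\nabla^2f_0(x)v$ are independent and uniform. So each of the
$O(p^{2n+2m-1})$ tuples $(x,v,\lambda,\eta)$ has probability $p^{-2n-2m}$. The expected
number of frames is $O(1/p)$.

Lemma~\ref{grh} now shows that the instance is regular with probability $1-O(nP^{-1/4})$.
Proposition~\ref{regular} gives (i). If $\delta=1$ we are done, so assume $\delta>1$.

\smallskip\noindent\emph{Coincidences.} The frame is a pair of distinct critical points
that agree in some $x_j$, in some $\lambda_i$, or in the value of $f_0$. By
Lemma~\ref{indep}(i), the first two possibilities contribute at most $(n+m)/p$ under
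$\Pr_{\rm unif}$. When neither occurs, Lemma~\ref{indep}(ii) bounds the third by $1/p$.
By Lemma~\ref{grh}, the event $\Omega$ that the instance is regular and has no such pair
has probability $1-O(nP^{-1/4})$.

\smallskip\noindent\emph{Transitivity.} For $k\le\min(4,n+1)$, let $S_k$ describe the
affinely independent $k$-tuples of critical points, with distinct values of $\lambda_1$
if $m\ge1$. Lemma~\ref{indep}(ii) and Proposition~\ref{transfer} give
$\E|S_k(\F_p)|\le1+1/p$. Hence $\E\,\omega(S_k)\le1+O(P^{-1/4})$. On $\Omega$ the solution
set is finite, and it is nonempty by Proposition~\ref{regular}. So, with probability
$1-O(nP^{-1/4})\ge1-H^{-cn}$, the event $\Omega$ holds and each $S_k(\overline\Q)$ is a
single Galois orbit. The case $k=1$, together with the absence of coincidences, proves (ii).

For (iii) we use Kelly's theorem \cite{Kel}: a finite subset of complex projective space
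that is not coplanar has a line containing exactly two of its points. The critical set
spans $\C^n$, so it has such a line. By the case $k=2$ the Galois group is $2$-transitive,
and hence no three critical points are collinear. By the case $k=3$ it is $3$-transitive.

Now project from one critical point. The others have distinct images, which span
$\mathbb P^{n-1}$, and $n-1\ge3$. Kelly's theorem gives a plane containing exactly three
critical points. By $3$-transitivity no four are coplanar, so the case $k=4$ makes the
group $4$-transitive. By the classification of finite simple groups, a $4$-transitive
group of degree greater than $24$ contains the alternating group \cite{Cam}.
\end{proof}

\begin{remark}
The exponent $cn$ has the right order when $\delta>1$. If all $\bar f_i$ are zero, then
with probability $(2H+1)^{-n-m}$ the linear part of $f_0$ and the constant terms of the
constraints vanish. The origin is then a rational critical point.

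When (iii) applies, no coordinate of a critical point can be reached from $\Q$ by
repeatedly adjoining radicals and roots of polynomials of degree less than $\delta$.
Indeed, the Galois closure of such a tower has no nonabelian composition factor of order
greater than $(\delta-1)!$. In this sense an equation of degree $\delta$ is unavoidable,
as anticipated in \cite{NR}. We do not decide between the alternating and the symmetric
group, and we do not treat linear $f_i$ or bounded $H$.
\end{remark}

The failure probability is small enough to handle all active sets at once.

\begin{corollary}\label{ineq}
Assume GRH. Consider a problem in $n\ge2$ variables with any number $l$ of equality and
inequality constraints, all degrees being between $2$ and $d$. Perturb it as in
Theorem~\ref{main}, with $H\ge(ndB(l+1))^C$. For suitable absolute $C,c>0$, the following
holds with probability at least $1-H^{-cn}$. At every local minimizer $x^*$ the active
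constraints have independent gradients, and strict complementarity and the second order
sufficient condition hold. Each $x_j^*$ and $f_0(x^*)$ have degree over $\Q$ given by
\eqref{delta} for the active constraints.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to every set of at most $n$ constraints, taking as objective
either $f_0$ or one further constraint. There are at most $(l+1)^{n+1}$ choices, and this
factor is absorbed by changing $C$ and $c$.

All common zeros of $n$ constraints are critical points. By (ii), any further constraint
takes irrational values there. So at most $n$ constraints are active at $x^*$. By (R1),
$x^*$ is a critical point for its active set, with nonzero multipliers. The Hessian of
$\La$ on the tangent space is positive semidefinite by optimality, and nonsingular by
(R3). The degrees are given by (ii).
\end{proof}

These are the optimality conditions under which Nie \cite{Nie} proves finite convergence
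of Lasserre's hierarchy for archimedean problems.

\section{Some special classes}

\subsection{Unconstrained optimization}

Let $d\ge4$ be even and $n\ge4$, and take $\bar f_0=T\sum_jx_j^d$ with
$T=2H\binom{n+d}d$. Every perturbation is coercive and so has a minimizer. We may take
$H=(nd)^{O(1)}$ in Theorem~\ref{main}. Under GRH, with probability $1-H^{-cn}$, the minimum
value has degree $(d-1)^n$ over $\Q$ and cannot be expressed by radicals.

\subsection{Quadratically constrained quadratic programming}

Take $d=2$, all $\bar f_i=0$, $m=\lfloor2(n+1)/3\rfloor$ and $H=n^{O(1)}$. An instance
then has $O(n^3\log n)$ bits. Under GRH, for all but a fraction $n^{-\Omega(n)}$ of the
instances, every coordinate of every critical point has degree
\[
2^m\binom nm\ge\frac{3^n}{n+1}.
\]
Convex problems are covered as well. If the unperturbed problem is convex and all its
Hessians have eigenvalues of absolute value greater than $2nH$, then every perturbation is
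convex. Corollary~\ref{ineq} then gives the degree of its unique minimizer, when the problem
is feasible.

\subsection{Semidefinite programming}

Theorem~\ref{main} does not apply to \eqref{SDP}, but the tools of Section~2 do. The
critical equations are
\begin{equation}\label{crit}
A_i\bullet X=b_i\quad(1\le i\le m),\qquad XY=0,\qquad Y=A_0+\sum_{i=1}^my_iA_i .
\end{equation}
They hold for every primal-dual optimal pair with zero duality gap. Put $M=\binom{n+1}2$.
The symmetric matrices of rank $s$ form a smooth variety of dimension
$t(s)=M-\binom{n-s+1}2$. The \emph{Pataki range} consists of the ranks $r$ with
$t(r)\ge M-m$ and $t(n-r)\ge m$. For such $r$ and generic data, \eqref{crit} has
$\delta(m,n,r)\ge1$ complex solutions with $\rank Y=r$ and $\rank X=n-r$ \cite{NRS}.

\begin{theorem}\label{sdp}
Assume GRH. There are absolute constants $C,c>0$ with the following property. Let
$1\le m<M$ and $B\ge1$, and let $H\ge B^Cn^{Cn^2/m}$ be an integer. Start from integer data
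of absolute value at most $2^B$. Add independent uniform elements of $\{-H,\dots,H\}$ to the
$b_i$ and, symmetrically, to the entries of the $A_i$. With probability at least $1-H^{-c}$
the following hold.
\begin{enumerate}
\item[(i)] Every complex solution of \eqref{crit} has $\rank Y=r$ and $\rank X=n-r$ for some
$r$ in the Pataki range.
\item[(ii)] For each such $r$ there are exactly $\delta(m,n,r)$ solutions, and they form one
Galois orbit. Thus $[\Q(X,y):\Q]=\delta(m,n,r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{gauss}(i) we may take the data to be Gaussian. Put $2P=K^{m/1000}$ and write
$\Delta$ for any factor $n^{O(M)}$. For large $C$ we have $\Delta\le P^{1/10}$. The systems
below have $O(M)$ variables and degree $O(n)$, so \eqref{size} holds as before.

Homogenize \eqref{crit}, with $\xi=(x_0:X)\in\mathbb P^M$ and
$\eta=(y_0:\dots:y_m)\in\mathbb P^m$:
\begin{equation}\label{hom}
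A_i\bullet X=b_ix_0\quad(1\le i\le m),\qquad XY=0,\qquad Y=\sum_{i=0}^my_iA_i .
\end{equation}
Call a solution \emph{admissible} if $t(\rank X)\ge m$ and $t(\rank Y)\ge M-m$. Call it
\emph{simple} if $x_0y_0\ne0$, the two ranks add up to $n$, and the linearization of
\eqref{crit} in $(X,y)$ has trivial kernel. We use the following systems, with projective
points normalized by their first nonzero coordinate.
\begin{enumerate}
\item[$D_1$:] the points $\xi$ with $t(\rank X)<m$ that satisfy the $m$ linear equations;
\item[$D_2$:] the points $\eta$ with $t(\rank Y)<M-m$;
\item[$D_3$:] the admissible solutions that are not simple;
\item[$T_r$:] the solutions with $x_0y_0\ne0$, $\rank Y=r$ and $\rank X=n-r$, for $r$ in the
Pataki range.
\end{enumerate}
Suppose $D_1,D_2,D_3$ have no complex solution. Then all solutions of \eqref{hom} are
admissible and simple, which gives (i). Near each of them the variety $XY=0$ is smooth of
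dimension $M$. By the implicit function theorem and the compactness of
$\mathbb P^M\times\mathbb P^m$, nearby generic data have equally many solutions of each rank.
So $T_r$ has $\delta(m,n,r)$ solutions. By Lemma~\ref{grh}, it now suffices to show, for
$p\in(P,2P]$ and an absolute $c'>0$, that
\begin{equation}\label{goal}
\E|D_i(\F_p)|\le H^{-c'},\qquad\E|T_r(\F_p)|\le1+H^{-c'} .
\end{equation}

Arrange the data in an array $a$ with rows $(A_i,b_i)$, $0\le i\le m$, where $b_0$ is a dummy
Gaussian entry. View $\eta$ as a map $\Z^{m+1}\to\F_p$ on columns, and $\xi$ as the map
$(A,b)\mapsto A\bullet X-bx_0$ on rows. Call $\eta$ \emph{good} if $e(\eta)=0$, and $\xi$
\emph{good} if it is spread.

\smallskip\noindent\emph{Vectors that are not good.}
If some coordinates have differentials spanning the cotangent space of a smooth variety at a
point, then the point is isolated in the fiber of the projection to these coordinates. For the
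varieties below there are at most $\Delta$ choices of ranks and coordinates, and by B\'ezout's
inequality each fiber has at most $\Delta$ isolated points.

Let $\xi'\ne0$ be a restriction of $\xi$ to $m+2$ coordinates. Conditioning on the other
coordinates gives $\rho(\xi)\le\rho(\xi')$. If $\xi$ is not spread, neither is $\xi'$, and so
$e(\xi')\ge1$.

In $D_1$ the matrix $X$ lies on a smooth variety of dimension less than $m$. So $\xi$ is
determined, up to $\Delta$ choices, by a suitable $\xi'$. The points that are not good
contribute at most $\Delta\sum_{e(\xi')\ge1}\rho(\xi')^m$. In $D_2$ the entries of $Y$ are
independent, and each takes any given value with probability at most $2\rho(\eta)$. Projecting
to $M-m-1$ entries bounds the corresponding contribution by
$\Delta\sum_{e(\eta)\ge1}\rho(\eta)^{m+1}$. By Proposition~\ref{count}, both sums are at most
$1/p$.

Next consider admissible solutions with $\rank X=s$ and $\rank Y=r$. Over $\overline\F_p$, the
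pairs with these ranks and $XY=0$ form one orbit of $GL_n$, of dimension
$\kappa=M-\binom{n-r-s+1}2\le M$. In its cotangent space the entries of $X$ have rank $t(s)$
and those of $Y$ have rank $t(r)$, since $p$ is odd. By basis exchange, a basis chosen among
the entries can contain any number of entries of $X$ between $\kappa-t(r)$ and $t(s)$. By
admissibility, $\kappa-M+m$ lies in this interval. So some basis consists of at most $m$ entries
of $X$ and a set $J$ of $M-m$ entries of $Y$. Adjoining $x_0$ and a nonzero coordinate of $\xi$,
we find that $(\xi,Y)$ is determined, up to $\Delta$ choices, by a pair $(\xi',Y_J)$.

Fix $\xi$, $\eta$ and a value $Y^0$, and put $e=e(\eta)$. By Proposition~\ref{count}(ii), there
are $\max(0,m-e-1)$ short vectors $\ell_j\in L_\eta$ that remain independent modulo $p$ when
their zeroth coordinate is deleted. Add $\sum_j\ell_j\otimes q_j$ to $a$, with independent rows
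$q_j$ of law $G^*$. This leaves $Y$ unchanged modulo $p$, and the linear equations in \eqref{hom}
determine every $\xi(q_j)$. By Lemma~\ref{gauss}(ii), the probability that these equations hold
and $Y=Y^0$ is at most
\[
2^{m+1}\rho(\xi')^{m-e-1}\Pr(Y=Y^0)
\le2^{2m+1}\rho(\xi')^{m-e-1}\rho(\eta)^m\Pr(Y_J=Y_J^0).
\]
Sum over $Y_J^0$, $\xi'$ and $\eta$, and use $\rho\ge1/p$. The admissible solutions in which
$\xi$ or $\eta$ is not good contribute at most
\[
\Delta\sum_{e(\eta)+e(\xi')\ge1}p^{e(\eta)+4}\rho(\eta)^{m+1}\rho(\xi')^{m+2}
\le\Delta\sum_{e+e'\ge1}p^{2e+e'+6}K^{-(e+e')m/3}\le\frac1p .
\]

\smallskip\noindent\emph{Good vectors.}
Lemma~\ref{gauss}(iii) applies to $a\mapsto a\xi$ for good $\xi$, and to $a\mapsto\eta^Ta$ for
good $\eta$. If both are good, it applies to $a\mapsto(\eta^Ta,a\xi)$, mapping onto its image.
Indeed, we can first match $\eta^Ta$ using short columns. The remaining error in $a\xi$ is
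annihilated by $\eta$, so it equals $\sum_{j\le m}c_j\ell_j$ with short $\ell_j\in L_\eta$. We
correct it by $\sum_j\ell_j\otimes q_j$, where $q_j$ is short and $\xi(q_j)=c_j$. The resulting
preimage has $\ell^1$ norm at most $K^9$. So, with total error at most $1/p$, we may count the
good solutions of $D_1$, $D_2$ and \eqref{hom} as if the data were uniform.

Choosing a column space and then a form shows that at most $(1+4/p)p^{t(s)}$ symmetric matrices
have rank $s$. Hence $D_1$ and $D_2$ contribute $O(n/p)$. For fixed $(\xi,\eta)$ with
$\rank X=s$, the system \eqref{hom} imposes $m+t(s)$ linear conditions on the data. They are
independent if $x_0\ne0$, by varying $b$, or if $y_0\ne0$, by varying $A_0$. Otherwise at most
one of them is redundant, as one sees by varying an $A_i$ with $y_i\ne0$. So for each $s$, the
solutions with $x_0y_0\ne0$ contribute at most $1+O(1/p)$, and those with $x_0y_0=0$ contribute
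$O(1/p)$. This proves \eqref{goal} except for the part of $D_3$ where $x_0=y_0=1$.

For that part, fix a good pair $(X,y)$ with $\rank X=s$. Admissibility forces
$\binom{s+1}2\le m\le t(s)$. Let $\Lambda$ be the linear space of data modulo $p$ for which
$(X,y)$ is a solution. In suitable dual bases $X=\operatorname{diag}(X_1,0)$ with $X_1$
invertible, and $Y=\operatorname{diag}(0,Y_2)$ on $\Lambda$. The solution is simple if
$\det Y_2\ne0$ and the square linear system
\[
A_i\bullet\dot X=0,\qquad\dot Y_{11}=0,\qquad\dot X_{12}Y_2+X_1\dot Y_{12}=0
\]
is nonsingular. Here $\dot X_{22}=0$ and $\dot Y=\sum_{i\ge1}\dot y_iA_i$. Let $\Phi$ be the
product of the two determinants, a polynomial of degree at most $3M$ on $\Lambda$.

This polynomial is nonzero. Take $Y_2=I$. Let $A_1,\dots,A_m$ span the $(1,1)$ block together
with a space of off-diagonal blocks on which the form $\operatorname{tr}(V^TX_1V')$ is
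nondegenerate. Such spaces exist in every dimension up to $s(n-s)$, because the form has an
orthogonal basis. Choose $A_0$ and $b$ so that the data lie in $\Lambda$. Then $\Phi\ne0$.

Every class of integer data modulo $\Lambda$ has a representative of norm at most $K^9$. By
Schreier's lemma, $\Lambda$ has a basis represented by integer vectors $w_j$ with
$\|w_j\|\le2K^9+1$. Add $\sum z_jw_j$ to $a$, with independent uniform integers
$|z_j|\le K^{1/2000}$. Lemma~\ref{gauss}(ii) and the Schwartz--Zippel lemma give
\[
\Pr(a\in\Lambda,\ \Phi(a)=0)\le6MK^{-1/2000}\Pr(a\in\Lambda).
\]
The sum over all good pairs is $O(nMK^{-1/2000})$. This completes the proof of \eqref{goal}.
\end{proof}

\end{document}
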